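# How Near Is Near Enough? Q-Learning Dynamics Close to Weighted Zero-Sum Games and Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth Q-Learning ends up near an equilibrium in any $N$-agent game whose distance from a network zero-sum game is small compared with $T/N$, where $T$ is the exploration rate. We determine how much of this robustness survives near two other classes of games in which Q-Learning converges. We work in continuous time, with a common exploration rate and reference games whose stakes are at most one.

For *weighted* network zero-sum games with arbitrary weights and fixed $T<1/2$, the largest distance which guarantees convergence is $\Theta((2T)^N)$. Among two-action network games we find the exact radius for convergence to a unique equilibrium.

*Potential* games are more fragile still. For every $T$ below an absolute constant, we construct a chain of $N$ agents with $O(N^2)$ actions, within distance $10^N/N!$ of a potential game, in which an open set of trajectories is far from equilibrium at arbitrarily late times. A guarantee valid for any number of actions shows that, for such fixed $T$, the critical distance is $N^{-\Theta(N)}$.

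## 1 Introduction

A convergence theorem for a special class of games is most useful when it tolerates errors in the payoffs. Hussain, Belardinelli and Piliouras [1] proved such a statement for Q-Learning and network zero-sum games (NZSG). If a game lies within distance $\delta$ of an NZSG with Quantal Response Equilibrium (QRE) $p$, then
$$\limsup_{t\to\infty}D_{KL}(p\,\|\,x(t))\le N\delta/T.$$
They propose extending this analysis to weighted NZSGs and to potential games. Q-Learning converges in both classes [2, 3], so one might expect a polynomially small distance to suffice again. We show that it does not, and we find the correct scale in each case.

**Summary of Main Contributions.** All results assume a common exploration rate and the payoff normalisations of Section 2.

For weighted NZSGs, repeating the proof of [1] loses the ratio of the largest to the smallest weight, which is unbounded. We instead apply its energy inequality to every subset of the agents. For $T<1/2$ this gives convergence within distance $(1-2T)^2(2T)^N$, whatever the weights, network and action sets (Theorem 1). Examples show that this is tight up to a factor depending only on $T$ (Theorem 2).

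For potential games, we build a gear train out of learning agents. A tiny perturbation turns one end, and successive gears multiply its force by increasing integers. The far end repeatedly snaps a bistable switch. For small $T$, a perturbation of size $10^N/N!$ is enough (Theorem 3). Conversely, for fixed $T\le1$, a distance of $N^{-O(N)}$ forces approximate convergence of the last iterate (Theorem 4).

### 1.1 Related Work

Convergence in unperturbed weighted NZSGs is due to [2], and was extended to weighted monotone games in [4]. Later conditions for general network games and logit systems [5, 6, 7] require exploration to exceed a measure of the interaction strength. Theorem 1 allows arbitrarily small exploration rates.

Near-potential games were studied by Candogan, Ozdaglar and Parrilo [8]. Their error bound for better-response dynamics is $\delta$ times the number of action profiles. Their guarantee that fictitious play approaches an equilibrium needs $\delta$ below a game-dependent threshold. For mirror descent, [9] shows that the potential increases outside the $O(\sqrt\delta)$-equilibria, which does not prevent later excursions. Last-iterate guarantees for a different algorithm appear in [10]. Bolte et al. [11] bound the excursions of biased gradient flows using near-critical values, with constants depending on the objective. We follow their strategy, but need constants which are uniform over games. The lower bounds of [12] concern convergence time in exact potential games. To our knowledge, neither of our two scales was previously known.

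We borrow several other ideas:

- The instability in Theorem 2 is the secant condition for feedback loops [13].
- Long valleys built by frequency multiplication occur in Nesterov's Chebyshev–Rosenbrock function [14].
- Rotation driven by an odd coupling is familiar from ring attractors [15].
- Theorem 4 uses Yomdin's quantitative Sard theory [16], the valley-curve method of [17], and sampling in the spirit of [18].

## 2 Preliminaries

There are $N\ge2$ agents with finite action sets. Agent $k$ has mixed strategy $x_k$, multilinear payoff $u_k$ and rewards $r_{ki}(x)=u_k(i,x_{-k})$. We identify $x$ with the product distribution. We write $\mathrm{TV}$ for total variation distance and $\operatorname{osc}v=\max_iv_i-\min_iv_i$. Pinsker's inequality reads $D_{KL}\ge2\,\mathrm{TV}^2$.

**Maximum Pairwise Difference.** The distance between games used in [1, 8] is
$$d(G,\Gamma)=\max_{k,x}\ \operatorname{osc}\big(r^G_k(x)-r^\Gamma_k(x)\big).$$

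**Weighted Network Zero-Sum Games.** A network game has $u_k(x)=\sum_{l\ne k}\langle x_k,A^{kl}x_l\rangle$, with zero matrices on absent edges. It is a *weighted NZSG* if $\sum_kw_ku_k\equiv0$ for some $w_k>0$. Its *stake* is
$$\|\Gamma\|=\max_k\sum_lc(A^{kl}),\qquad c(A)=\tfrac12\max_{i,i',j,j'}|A_{ij}-A_{i'j}-A_{ij'}+A_{i'j'}|.$$
For example, $\|\Gamma\|\le1$ if each agent receives the average of edge payoffs lying in $[0,1]$. Since $x_k-q_k$ is $\mathrm{TV}(x_k,q_k)$ times a difference of two probability vectors,
$$|\langle x_k-q_k,A(x_l-q_l)\rangle|\le2c(A)\,\mathrm{TV}(x_k,q_k)\,\mathrm{TV}(x_l,q_l).\tag{1}$$
For two-action network games, $\|G-\Gamma\|\le d(G,\Gamma)$. Indeed, in $G-\Gamma$ the advantage of an agent's first action varies over a range of length $2\sum_lc(\cdot)$.

**Potential Games.** A game has potential $\varphi$ if every unilateral deviation changes $\varphi$ and the deviator's payoff by the same amount. We call it *normalised* if all such changes are at most $1$ in absolute value.

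**Q-Learning Dynamics.** With $\mathrm{sm}(y)_i=e^{y_i}/\sum_je^{y_j}$, the dynamics of [1] can be written as
$$x_k=\mathrm{sm}(y_k),\qquad \dot y_k=r_k(x)-Ty_k.\tag{QLD}$$
Trajectories start in the interior. As $y$ is bounded, they remain in a compact subset of it. The fixed points are the QRE, which are the zeros of the *residual*
$$\mathrm{Res}(x)=\max_k\mathrm{TV}\big(x_k,\ \mathrm{sm}(r_k(x)/T)\big).$$
Every game has a QRE, and that of a weighted NZSG is unique [2]. Trajectories and residuals always refer to the perturbed game $G$. Scaling $T$ and all payoffs by a common factor only rescales time.

## 3 Near Weighted Network Zero-Sum Games

Put $g=1/(2T)$, and let $\delta_*$ be the positive root of
$$\delta(1+\delta)\sum_{j=2}^Ng^j=1.$$

### 3.1 Approximate Convergence

**Theorem 1.** *Let $Z$ be a weighted NZSG with $\|Z\|\le1$ and QRE $p$, and let $G$ be any game on the same action sets.*

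1. *If $T<1/2$ and $d(G,Z)<(1-2T)^2(2T)^N$, then $G$ has a unique QRE and every trajectory converges to it.*
2. *The same conclusion holds for every $T>0$ if $G$ is a network game with $\|G-Z\|<\delta_*$.*
3. *If $T<1/2$ and $d(G,Z)\le\delta$, then every trajectory satisfies*
$$\limsup_{t\to\infty}D_{KL}(p\|x(t))\le\frac{3N^2}{T}\left(\frac{\delta}{(1-2T)(2T)^N}\right)^2.$$

The weighted energy of a group of agents may say almost nothing about a given member. Whatever the weights, however, it controls the *least* displaced member. We remove that agent, treat its influence as a perturbation, and repeat.

**Lemma 1.** *Let $Z$ be as above, with matrices $A^{kl}$, and let $q$ be interior. Let $x(s)$, $s\in\mathbb R$, solve (QLD) in a compact subset of the interior. Put $\tau_k=\mathrm{TV}(x_k,q_k)$ and $E_{kl}=\langle x_k-q_k,A^{kl}(x_l-q_l)\rangle$. Suppose that bounded continuous functions $e_k\ge0$ satisfy*
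$$\langle x_k-q_k,\ r_k^G(x)-T\ln q_k\rangle\le\sum_lE_{kl}+2\tau_ke_k.\tag{2}$$
*For $0<\lambda\le T$, let $\|f\|_\lambda^2=\int_{-\infty}^0\lambda e^{\lambda s}f(s)^2ds$ and $a_k=\|\tau_k\|_\lambda$. Label the agents so that $0=:a_0\le a_1\le\dots\le a_N$. Then, for all $j$,*
$$(2T-\lambda)a_j\le a_{j-1}+\max_{k\ge j}\|e_k\|_\lambda,\tag{3}$$
$$\lambda D_{KL}(q_j\|x_j(0))\le2a_N(a_N+\|e_j\|_\lambda).\tag{4}$$

*Proof.* Let $V_k=D_{KL}(q_k\|x_k)$. By (QLD), $\dot V_k$ equals the left side of (2) minus $T[V_k+D_{KL}(x_k\|q_k)]$. Pinsker's inequality gives
$$\dot V_k+\lambda V_k\le\sum_lE_{kl}+2\tau_ke_k-2(2T-\lambda)\tau_k^2.$$
Taking the mixed difference of $\sum_mw_mu_m\equiv0$ in agents $k$ and $l$ gives $w_kE_{kl}+w_lE_{lk}=0$.

Sum the inequality with weights $w_k$ over any set $S$ of agents. Edges within $S$ cancel, and the others are bounded by (1). Integrate against $\lambda e^{\lambda s}$, and use Cauchy–Schwarz and $\|Z\|\le1$, to obtain
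$$0\le\lambda\sum_{k\in S}w_kV_k(0)\le2\sum_{k\in S}w_ka_k\Big[\max_{l\notin S}a_l+\|e_k\|_\lambda-(2T-\lambda)a_k\Big],$$
where an empty maximum is zero. If (3) failed, every summand on the right would be negative for $S=\{j,\dots,N\}$. Taking $S=\{j\}$ gives (4). ∎

*Proof of Theorem 1.* Every limit point of a trajectory equals $x(0)$ for a solution as in Lemma 1.

(1) Let $q$ be a QRE of $G$ and $\delta=d(G,Z)$. The left side of (2) is $\langle x_k-q_k,r_k^G(x)-r_k^G(q)\rangle$. As a function of the opponents' actions, $\langle x_k-q_k,r^G_k-r^Z_k\rangle$ is bounded in absolute value by $\delta\tau_k$. Hence (2) holds with $e_k=\delta\sum_l\tau_l$. Iterating (3) and summing gives
$$\sum_ja_j\le\delta\Big(\sum_la_l\Big)\sum_{j=1}^N\sum_{i=1}^j(2T-\lambda)^{-i}.$$
At $\lambda=0$ the double sum is at most $g^N/(1-2T)^2$. For small $\lambda$ it follows that all $a_j=0$, so $x(0)=q$. Thus every trajectory converges to $q$, which is therefore the only QRE.

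(2) Take the same $q$ and let $\delta=\|G-Z\|$. By (1), condition (2) holds with $\|e_k\|_\lambda\le\delta\max_{l\ne k}a_l$. Then (3) gives
$$(2T-\lambda)a_j\le a_{j-1}+\delta a_N\quad(j<N),\qquad(2T-\lambda)a_N\le(1+\delta)a_{N-1}.$$
Consequently $a_N\le a_N\,\delta(1+\delta)\sum_{j=2}^N(2T-\lambda)^{-j}$, which forces $a_N=0$ for small $\lambda$.

(3) Take $q=p$, $e_k=\delta/2$ and $\lambda=T/N$. Since $(1-1/(2N))^N\ge1/2$, inequality (3) gives $a_N\le a:=\delta g^N/(1-2T)$. The right side of (4) is then at most $3a^2$. Sum over the agents. ∎

### 3.2 Matching Examples

**Theorem 2.** *In each case below there are two-action network games $Z,G$ such that $Z$ is a weighted NZSG with $\|Z\|\le1$, the distance satisfies $d(G,Z)\le\delta$, and the stated conclusion holds.*

1. *If $N\ge3$ and $\delta>(2T)^N\sec^N(\pi/N)$, almost every trajectory fails to converge.*
2. *If $\delta>\delta_*$, then $G$ has at least three QRE.*
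3. *If $T<1/2$ and $\delta>0$, every trajectory satisfies*
$$\lim_{t\to\infty}D_{KL}(p\|x(t))\ge\tfrac12\Big(\frac1{1-2T}+\frac{2(2T)^N}{\delta}\Big)^{-2}.$$

*Proof.* Use actions $s_k=\pm1$, with $s_0=s_{N+1}=0$. Let $Z_\sigma$ have payoffs
$$u_k=\tfrac12(1-\sigma)s_k(s_{k-1}-\sigma s_{k+1}).$$
For $0<\sigma<1$ this is a weighted NZSG with weights $\sigma^k$, stake at most one and uniform QRE. Also $d(Z_\sigma,Z_0)\le2\sigma$. It therefore suffices to perturb $Z_0$ by some $\eta<\delta$. Write $m_k=\mathbb Es_k$. In $Z_0$, the logit response of agent $k$ has mean $\tanh(gm_{k-1})$.

(1) Add $-\frac12\eta s_1s_N$ to $u_1$. The QRE equations reduce to $m_N=F(m_N)$ with $F$ odd and decreasing, so the uniform profile is the only QRE. The eigenvalues $T\mu$ of (QLD) there satisfy $(1+\mu)^N=-\eta g^N$. For $\eta$ close to $\delta$, one has positive real part. By the centre-stable manifold theorem, only a null set of trajectories converges.

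(2) Add $\frac12\eta s_ks_N$ to $u_k$ for $k<N$, and add $\frac12\eta s_Ns_{N-1}$ to $u_N$. The QRE equations again reduce to $m_N=F(m_N)$, with $F$ odd and $|F|<1$. Now $F'(0)=\eta(1+\eta)\sum_{j=2}^Ng^j$, which exceeds one when $\eta>\delta_*$.

(3) Add $\frac12\eta s_1$ to $u_1$, with $\eta=\delta/2$. By induction along the chain, the means converge to the solution of $m_k=\tanh(gm_{k-1})$ with $m_0=\eta$. Since $\tanh y\ge y/(1+y)$, we have $1/m_k\le1+2T/m_{k-1}$. Iterate this and use $D_{KL}\ge m_N^2/2$. ∎

*Remark.* Since $\sec^N(\pi/N)\le8$, the convergence radius is $\Theta((2T)^N)$ for fixed $T<1/2$. Among two-action network games, the radius in $d$ for global convergence to a unique QRE is exactly $\delta_*$, for every $N$ and $T$.

## 4 Near Potential Games

A potential game may have many QRE, so we ask only that the residual eventually stay small.

**Theorem 3.** *There is an absolute constant $T_0>0$ such that, for all $T\le T_0$ and $N\ge5$, there are network games $P,G$ on a chain of $N$ agents, each with $O(N^2)$ actions, with the following properties.*

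- *$P$ is a normalised potential game with $\|P\|\le1$.*
- *$d(G,P)\le10^N/N!$.*
- *From a non-empty open set of initial conditions, $\mathrm{Res}(x(t))>1/3$ at arbitrarily late times.*

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $T\le1$, let $P$ be any normalised potential game, and let $d(G,P)\le\delta$ with $0<\delta\le1/3$. Then every trajectory satisfies*
$$\limsup_{t\to\infty}\mathrm{Res}(x(t))\le\sqrt\delta\,\Big(\frac{2N}T\ln\frac1\delta\Big)^{CN/T^2}.$$

Theorem 4 assumes no network structure and does not involve the number of actions. Taking logarithms shows that its bound is at most $\delta^{1/4}$ once $\delta\le(2N/T)^{-C'N/T^2}$, for a suitable absolute $C'$. The two theorems together give the following.

**Corollary 1.** *Fix $T\le T_0$ and $0<\varepsilon<1/3$. The largest distance from normalised $N$-agent potential games which guarantees $\limsup\mathrm{Res}\le\varepsilon$ is $N^{-\Theta(N)}$ as $N\to\infty$.*

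### 4.1 A Gear Train of Learners

We work at $T=1$ and rescale at the end. Let $I_j$ be the modified Bessel functions and $R_j=I_j/I_0$. We need three facts:
$$\frac{R_j(r)}{R_{j+1}(r)}\le1+\frac{2(j+1)}r,\qquad0\le\frac{rR_j'(r)}{R_j(r)}\le j,\qquad R_j(r)\to1,\ \ rR_1'(r)\to0\ \ (r\to\infty).\tag{5}$$
The first follows from $I_j=I_{j+2}+2(j+1)I_{j+1}/r$ and $I_{j+2}\le I_{j+1}$.

For the second, take $j\ge1$ and $D=rR_j'/R_j$. Bessel's equation gives $rD'=j^2-D(D+2rR_1)$ with $D(0+)=j$. Thus $D'>0$ at $D=0$, and $D'<0$ when $D\ge j$.

The third follows from the standard expansion $R_j=1-j^2/(2r)+O(r^{-2})$ and the identity $R_1'=1-R_1/r-R_1^2$.

**The game.** Let $K=N-4$. Choose a large integer $b$, and then a large real $\rho$, both independent of $K$. We write $o(1)$ for quantities which these choices make arbitrarily small, uniformly in $k$ and $K$. Set
$$b_k=b+k,\quad f_0=200,\quad f_k=\frac{10f_{k-1}}{b_k},\quad\kappa_k=\frac{f_k}{10R_{b_k}(\rho)R_1(\rho)},\quad B=\frac\rho{R_1(\rho)}.$$
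By (5), $\kappa_1=o(1)$ and $\kappa_{k+1}/\kappa_k\le10/b_{k+1}+20/\rho\le1$. So all $\kappa_k\le1/2$. This estimate is what allows the gear ratios $b_k$ to grow while the payoffs stay bounded.

The chain begins with two *switch* agents, with actions $s',s\in\{\pm1\}$. They are followed by agents $0,\dots,K+1$. Agent $k$ chooses an angle $\theta_k$ if $k\ge1$, and an angle $\zeta_k$ if $k\le K$. Each angle is a multiple of $2\pi/n$, with $n$ fixed below. In $P$, every agent receives those terms of
$$\varphi=12ss'+16s\cos\zeta_0+B\sum_{k=0}^K\cos(\zeta_k-\theta_{k+1})+\sum_{k=1}^K\ln\big(1+\kappa_k\cos(\zeta_k-b_k\theta_k)\big)$$
which involve its own action. Terms involving one agent are absorbed into an edge matrix. In $G$, agent $K$ also receives $f_K\sin(\zeta_K-\theta_{K+1})$.

We think of the pair $(\zeta_k,\theta_{k+1})$ as gear $k$, and of $f_k$ as the force that it carries.

**Coordinates.** Along a trajectory, define complex numbers $z_k,v_k$ for $0\le k\le K$ by $z_k(0)=v_k(0)=\rho$ and
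$$\dot z_k=-z_k+(B+\mathrm if_K\mathbf 1_{k=K})\,\mathbb Ee^{\mathrm i\theta_{k+1}}+16\,\mathbf 1_{k=0}\,\mathbb Es,\qquad\dot v_k=-v_k+B\,\mathbb Ee^{\mathrm i\zeta_k}.$$
By (QLD), omitting absent terms and normalising constants,
$$\ln x_k=\operatorname{Re}(\bar v_{k-1}e^{\mathrm i\theta_k})+\operatorname{Re}(\bar z_ke^{\mathrm i\zeta_k})+\ln\big(1+\kappa_k\cos(\zeta_k-b_k\theta_k)\big)+e^{-t}\nu_k,\tag{6}$$
where the vector $\nu_k$ is determined by the initial condition. Our open set consists of the initial conditions for which all $\nu_k$ are sufficiently small.

Let $\alpha_k,\alpha'_k$ be continuous arguments of $z_k,v_k$, starting at zero. Put
$$\chi_k=\alpha_k'-\alpha_k,\qquad\omega_k=\tfrac12(\alpha_k+\alpha_k'),\qquad\psi_k=\omega_k-b_k\omega_{k-1}\quad(1\le k\le K),$$
and set $\psi_{K+1}=\pi/2$.

**Lemma 2.** *For a suitable $n=O(N)$, at all times and for all $k$,*
$$\big||z_k|-\rho\big|\le2f_k,\quad\big||v_k|-\rho\big|\le2f_k,\quad|\chi_k|\le f_k/\rho,\quad|\psi_k|\le\pi/2,\tag{7}$$
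$$\big|2\rho\dot\omega_k/f_k-\sin\psi_{k+1}\big|\le1/5.\tag{8}$$

*Proof.* We estimate the vector field on the region (7), and then show that it points strictly inwards.

*Removing the grid.* We have $e^{\operatorname{Re}(\bar ve^{\mathrm i\theta})}=\sum_lI_l(|v|)e^{\mathrm il(\theta-\arg v)}$. Suppose $|v|\le2\rho$ and $|j|\le b_K+1$. The averages of this function against $e^{\mathrm ij\theta}$ over the grid and over the circle differ by at most
$$2\sum_{l\ge n-b_K-1}I_l(2\rho)\le2e^{\rho^2}\sum_{l\ge n-b_K-1}\rho^l/l!.$$
When $\nu_k=0$, the means of $e^{\mathrm i\theta_k}$ and $e^{\mathrm i\zeta_k}$ under (6) are ratios of bounded sums of products of such averages. On the circle, the denominator is at least $1/2$. Moreover $f_K\ge(b+K)^{-K}$. Take $n$ to be a large constant multiple of $K$, and then take the $\nu_k$ small. Each mean is now within $f_K/\rho^2$ of its value for continuous angles and $\nu_k=0$. These errors contribute $o(1)f_k$ to $\dot z_k$ and $\dot v_k$.

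*Computing the forces.* For continuous angles and $1\le k\le K$, the normaliser in (6) is
$$I_0(|v_{k-1}|)\,I_0(|z_k|)\,(1+c_k\cos\hat\psi_k),$$
where $c_k=\kappa_kR_{b_k}(|v_{k-1}|)R_1(|z_k|)$ and $\hat\psi_k=\alpha_k-b_k\alpha'_{k-1}$. The sequence $b_kf_{k-1}$ is decreasing and independent of $\rho$. Therefore (5) and (7) give
$$c_k=(1+o(1))f_k/10=o(1),\qquad b_kc_k=(1+o(1))f_{k-1},\qquad\hat\psi_k=\psi_k+o(1).$$
Differentiating the logarithm of the normaliser yields
$$\mathbb Ee^{\mathrm i\theta_k}=e^{\mathrm i\alpha'_{k-1}}\Big[R_1(|v_{k-1}|)+\frac{b_kc_k}{|v_{k-1}|}\cdot\frac{\ell\cos\hat\psi_k+\mathrm i\sin\hat\psi_k}{1+c_k\cos\hat\psi_k}\Big],$$
$$\mathbb Ee^{\mathrm i\zeta_k}=e^{\mathrm i\alpha_k}\Big[R_1(|z_k|)+\frac{c_k}{|z_k|}\cdot\frac{\ell'\cos\hat\psi_k-\mathrm i\sin\hat\psi_k}{1+c_k\cos\hat\psi_k}\Big],$$
with $\ell,\ell'\in[0,1]$ by (5). For agents $0$ and $K+1$, only the first term is present. Hence
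$$\dot z_k=-z_k+BR_1(|v_k|)e^{\mathrm i\alpha'_k}+f_kp_ke^{\mathrm i\alpha_k},\qquad\dot v_k=-v_k+BR_1(|z_k|)e^{\mathrm i\alpha_k}+f_kq_ke^{\mathrm i\alpha'_k},$$
where, for some $\ell\in[0,1]$,
$$|p_k-\ell\cos\psi_{k+1}-\mathrm i\sin\psi_{k+1}|+|q_k|\le\tfrac1{10}+o(1).$$
This includes $k=K$ by the convention on $\psi_{K+1}$. It includes $k=0$ because $q_0=o(1)$ and $16\le f_0/10$.

*Invariance.* By (5), $BR_1(r)=\rho+o(1)f_k$ whenever $|r-\rho|\le2f_k$. In polar coordinates,
$$\tfrac d{dt}|z_k|=\rho-|z_k|+f_k(\operatorname{Re}p_k+o(1)),\qquad\dot\alpha_k=\chi_k+\tfrac{f_k}\rho(\operatorname{Im}p_k+o(1)),$$
$$\tfrac d{dt}|v_k|=\rho-|v_k|+f_k(\operatorname{Re}q_k+o(1)),\qquad\dot\alpha'_k=-\chi_k+\tfrac{f_k}\rho(\operatorname{Im}q_k+o(1)).$$
Since $|p_k|+|q_k|\le1.1+o(1)$, the flow points strictly inwards at the first three constraints of (7). Adding the angular equations gives (8). Finally, if $\psi_k=\pm\pi/2$ with $k\le K$, then (8) gives
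$$\pm2\rho\dot\psi_k\le1.2f_k-0.8b_kf_{k-1}<0.$$
The trajectory starts inside the region, so it never leaves. ∎

*Proof of Theorem 3.* Let $\Omega=\omega_K/(b_1\cdots b_K)$. By (8), $\Omega$ increases strictly to infinity. By (7),
$$|\Omega-\omega_0|\le\sum_{k=1}^K\frac{|\psi_k|}{b_1\cdots b_k}=o(1).$$
Thus $h=16\,\mathbb E\cos\zeta_0$ satisfies $|h-16\cos\Omega|\le1$.

Write $\mu=\mathbb Es$ and $\mu'=\mathbb Es'$. Suppose both switch agents have residual at most $1/3$ while $\Omega$ runs from $2\pi j$ to $2\pi j+\pi$. Throughout this interval,
$$|\mu-\tanh(12\mu'+h)|\le\tfrac23,\qquad|\mu'-\tanh(12\mu)|\le\tfrac23.$$
At its start $\mu\ge\tanh3-\frac23>\frac16$, and at its end $\mu<-\frac16$. Choose times $t_1<t_2$ in it with $\mu(t_1)=\frac16$ and $\mu(t_2)=-\frac16$.

At $t_1$ we have $\mu'\ge\tanh2-\frac23>\frac14$. Also $\tanh(12\mu'+h)\le\frac56$, so $12\mu'+h<2$. Hence $h(t_1)<-1$, and symmetrically $h(t_2)>1$. This gives $\cos\Omega(t_1)<0<\cos\Omega(t_2)$, although $\cos\Omega$ decreases on the interval. So the residual exceeds $1/3$ during every revolution.

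Finally, set $T_0=1/(4B+60)$ and multiply all payoffs by $T\le T_0$. Then $P$ is normalised, $\|P\|\le1$, and
$$d(G,P)\le2Tf_K\le400\cdot10^K\frac{4!}{(K+4)!}\le\frac{10^N}{N!}.\qquad∎$$

*Remark.* These excursions are also far from every exact QRE $p$ of $P$ or $G$. If $\mathrm{TV}(x_k,p_k)\le\tau$ for all $k$, the switch residuals are at most $(1+12+16)\tau$. Hence $\tau>1/87$ at the times found above.

### 4.2 A Matching Guarantee

We now prove Theorem 4. Divide the payoffs by $T$, so that the exploration rate is one and unilateral deviations change $\varphi$ by at most $\beta=1/T$. Adding terms which do not affect the dynamics, we may assume that $|\varphi|\le N\beta$ and that the rewards $r_{ki}$ of $P$ lie in $[-\beta,\beta]$.

Put $\Lambda=2N\beta$. The letter $C$ denotes absolute constants, and $\mathrm{poly}$ denotes quantities bounded by $\Lambda^C$. Define
$$\Phi(x)=\varphi(x)-\sum_k\langle x_k,\ln x_k\rangle,\qquad h_k(x)=r_k(x)-\ln x_k,\qquad\mathcal K_\gamma=\{x:\max_k\operatorname{osc}h_k(x)\le\gamma\}.$$
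The regularised potential $\Phi$ can decrease only where its gradient is small. We therefore bound the set of values it takes at such points.

**Proposition 1.** *There are absolute constants $C_0,C$ such that, for $0<\gamma\le\Lambda^{-C_0}$, the $\gamma$-neighbourhood of $\Phi(\mathcal K_\gamma)$ has Lebesgue measure at most $\gamma(\Lambda\ln(1/\gamma))^{CN\beta^2}$.*

We first cover $\mathcal K_\gamma$ by small balls. In each ball we then reduce $\Phi$ to a polynomial in $O(N\beta^2)$ variables.

**Lemma 3.** *If $\sqrt{2N}\gamma\le\varepsilon\le1$, then $\mathcal K_\gamma$ is covered by $(\Lambda/\varepsilon)^{CN\beta^2}$ total variation balls of radius $\varepsilon$ centred in $\mathcal K_\gamma$.*

*Proof.* Given a product distribution $q$ and $N\gamma^2\le R\le2N\beta$, draw $m=\lceil4N\beta^2/R\rceil$ independent profiles from $q$. Let $q'_k$ be the softmax of agent $k$'s average reward vector against them.

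Fix $x\in\mathcal K_\gamma$ with $D_{KL}(x\|q)\le R$. Had the profiles been drawn from $x$, we would have $q'_k\propto x_ke^{h_k+\Delta_k}$, where the sampling error $\Delta_k$ has mean zero. Jensen's inequality and Hoeffding's lemma then give
$$\mathbb E\,D_{KL}(x\|q')\le\sum_k\Big[\ln\langle x_k,e^{h_k}\,\mathbb Ee^{\Delta_k}\rangle-\langle x_k,h_k\rangle\Big]\le N\Big(\frac{\beta^2}{2m}+\frac{\gamma^2}8\Big)\le\frac R4.$$
So the event $D_{KL}(x\|q')\le R/2$ has probability at least $1/2$ when sampling from $x$. Let $\pi_x$ be its probability when sampling from $q$. Data processing gives $mR\ge\frac12\ln(1/\pi_x)-\ln2$, so $\pi_x\ge e^{-14N\beta^2}$.

Start from the uniform distribution and $R=2N\beta$, which is valid for every $x\in\mathcal K_\gamma$. Repeat the step, halving $R$, until $R\le\varepsilon^2/2$. The law of the resulting random distribution does not depend on $x$. By Pinsker's inequality, it lies within $\varepsilon/2$ of any given $x\in\mathcal K_\gamma$ with probability at least $(\Lambda/\varepsilon)^{-CN\beta^2}$.

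These events are disjoint for points more than $\varepsilon$ apart. A maximal family of such points gives the cover. ∎

The next lemma is a version of the estimates in [16, 17]. We include a proof to make the dependence on dimension explicit.

**Lemma 4.** *Let $f$ be a polynomial on $\mathbb R^D$ of degree at most $m$, with $m\ge2$, and let $\kappa>0$. The $\kappa$-neighbourhood of $\{f(z):|z|\le1,\ |\nabla f(z)|\le\kappa\}$ has measure at most $18\kappa(D+1)(2m)^{D+1}$.*

*Proof.* Add a coordinate $z_0$, replace $f$ by $f+\kappa z_0$, and set $Q=|z|^2+|\nabla f|^2/\kappa^2$. Every value $v$ in the neighbourhood is attained at a point with $Q\le4$.

By Sard's theorem, choose a regular value $a$ of $(z,\mu)\mapsto\nabla Q-\mu\nabla f$ with $|a|\le1$. Its preimage $\mathcal C$ is a smooth curve. Minimise $Q-\langle a,z\rangle$ on $\{f=v\}$. The minimum is at most $6$, so the minimiser has $|z|\le3$ and $|\nabla f|\le3\kappa$. Since $\nabla f$ never vanishes, the minimiser lifts to $\mathcal C$ by Lagrange's rule.

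Integrating $|df|$ along this part of $\mathcal C$ bounds the measure by
$$3\kappa\sum_{j=0}^D\int_{-3}^3\#\big(\mathcal C\cap\{z_j=c\}\big)\,dc.$$
For almost every $c$ the intersections are transversal. Bézout's theorem then bounds their number by $(2m)^{D+1}$. ∎

*Proof of Proposition 1.* Fix $x^0\in\mathcal K_\gamma$. Use coordinates $x_k=x_k^0(1+\xi_k)$ with $\langle x_k^0,\xi_k\rangle=0$. We use both the supremum norm and the Hilbert norm $\|\xi\|_2^2=\sum_{k,i}x^0_{ki}|\xi_{ki}|^2\le N\|\xi\|_\infty^2$.

Let $F(\xi)=\Phi(x)-\Phi(x^0)$. Its gradient is $h(x)$, centred with respect to $x^0$. For complex $\|\xi\|_\infty\le1/(2N)$, the product measure has total absolute mass at most $\sqrt e$. So $F$ and $\nabla F$ are holomorphic there, with $|F|,\|\nabla F\|_\infty\le\mathrm{poly}$.

*Few directions are nearly flat.* The Hessian of $F$ at zero is $H-I$, where
$$(H\xi)_{ki}=\mathbb E_{s\sim x^0}\Big[\big(\varphi(i,s_{-k})-\varphi(x_k^0,s_{-k})\big)\sum_{l\ne k}\xi_l(s_l)\Big].$$
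Independence and Cauchy–Schwarz give $\|H\xi\|_\infty\le\beta\|\xi\|_2$. Consequently the symmetric operator $H$ has squared Hilbert–Schmidt norm at most $N\beta^2$.

Let $\Pi$ project onto the span $W$ of the eigenvectors with eigenvalue at least $1/2$. Then $\dim W\le4N\beta^2$, and $\|z\|_\infty\le2\beta\|z\|_2$ on $W$. The operator $M=I-H(I-\Pi)$ has spectrum in $[1/2,\infty)$. From $M^{-1}=I+H(I-\Pi)M^{-1}$ we get $\|M^{-1}\|_{\infty\to\infty}\le1+2\beta\sqrt N$.

*Eliminating the other directions.* The map
$$\Psi(\xi)=H\Pi\xi-\nabla F(\xi)+\nabla F(0)$$
fixes zero and has derivative $M$ there. Cauchy's estimates bound its first two derivatives by $\mathrm{poly}$ on $\|\xi\|_\infty\le1/(4N)$.

Apply the contraction proof of the inverse function theorem in the supremum norm. It shows that $\Psi$ is injective on a ball of radius $1/\mathrm{poly}$, and has a holomorphic inverse $\Theta$ defined on another such ball. This inverse is $\mathrm{poly}$-Lipschitz and preserves real points. Hence $f=F\circ\Theta|_W$ is holomorphic and bounded by $\mathrm{poly}$ on a complex Euclidean ball of radius $\varepsilon_1$, where $1/\mathrm{poly}\le\varepsilon_1\le1$.

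Take $\varepsilon=\Lambda^{-C}$ sufficiently small, and then take $C_0$ large enough that $\sqrt{2N}\gamma\le\varepsilon$. Let $x\in\mathcal K_\gamma$ satisfy $\mathrm{TV}(x,x^0)\le\varepsilon$. Then $\operatorname{osc}\ln(x_k/x_k^0)\le2\beta\varepsilon+2\gamma$, so $\|\xi\|_\infty\le C\beta\varepsilon$.

The point $z=H\Pi\xi\in W$ therefore has $\|z\|_2\le\varepsilon_1/4$ and $\|\Psi(\xi)-z\|_\infty\le2\gamma$. It follows that $\|\xi-\Theta(z)\|_\infty\le\mathrm{poly}\cdot\gamma$, and hence
$$|f(z)-F(\xi)|+\|\nabla f(z)\|_2\le\mathrm{poly}\cdot\gamma.\tag{9}$$

*Passing to a polynomial.* By Cauchy's estimates on complex lines, the Taylor polynomial of degree $m$ approximates $f$ and $\nabla f$ within $\mathrm{poly}\cdot2^{-m}$ on the ball of radius $\varepsilon_1/4$. So (9) holds for a polynomial of degree $O(\ln(1/\gamma))$.

Rescale this ball to the unit ball and apply Lemma 4 with $\kappa=\mathrm{poly}\cdot\gamma$. The points of $\mathcal K_\gamma$ within $\varepsilon$ of $x^0$ contribute measure at most $\mathrm{poly}\cdot\gamma\,(C\ln(1/\gamma))^{4N\beta^2+1}$. Sum over the centres from Lemma 3. ∎

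*Proof of Theorem 4.* We may assume $\delta\le\Lambda^{-C'\beta}$ for a large absolute $C'$, since otherwise the claimed bound is at least one. After rescaling, the rewards of $G$ are $r_k+e_k$, with $\operatorname{osc}e_k\le\eta:=\beta\delta\le1$. At all late times, (QLD) gives $\operatorname{osc}\ln x_k\le\beta+2$, and so $\operatorname{osc}h_k\le4\beta$. With $\sigma^2=\sum_k\operatorname{Var}_{x_k}(h_k)$,
$$\dot\Phi=\sum_k\operatorname{Cov}_{x_k}(h_k,h_k+e_k)\ge\sigma^2/2-N\eta^2/8.\tag{10}$$

Let $x'_k\propto x_ke^{h_k}$ be the logit response in $P$. Centring $h_k$ and expanding the exponential shows that $D_{KL}(x\|x')$ and $D_{KL}(x'\|x)$ are at most $e^{4\beta}\sigma^2$. In particular $\mathrm{TV}(x,x')\le e^{2\beta}\sigma$.

Up to constants, $h_k(x')=r_k(x')-r_k(x)$. In passing from $x$ to $x'$, the entropy of agent $k$ changes by $-D_{KL}(x_k'\|x_k)-\langle x_k'-x_k,\ln x_k\rangle$. Consequently, for a suitable $\gamma=\Lambda^{C\beta}\delta$,
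$$\sigma\le\sqrt N\eta\quad\Longrightarrow\quad x'\in\mathcal K_\gamma\ \text{ and }\ |\Phi(x')-\Phi(x)|\le\gamma.$$

Every value strictly between $\liminf\Phi$ and $\limsup\Phi$ is attained at arbitrarily late times with $\dot\Phi\le0$. By (10), it lies within $\gamma$ of $\Phi(\mathcal K_\gamma)$. Proposition 1 gives
$$L:=\limsup\Phi-\liminf\Phi\le\delta\,(\Lambda\ln(1/\delta))^{CN\beta^2}.$$
Integrating (10) yields $\limsup_t\int_t^{t+1}\sigma^2\le2L+N\eta^2/4$.

To obtain a pointwise bound, differentiate:
$$\tfrac d{dt}\operatorname{Var}_{x_k}(h_k)=\operatorname{Cov}_{x_k}\big((h_k-\langle x_k,h_k\rangle)^2,\ h_k+e_k\big)+2\operatorname{Cov}_{x_k}(h_k,\ \dot r_k-h_k-e_k).$$
Here $\|\dot r_k\|_\infty\le\beta\sum_l\|\dot x_l\|_1\le\mathrm{poly}\cdot(\sigma+\eta)$. Thus $|\frac d{dt}\sigma^2|\le\mathrm{poly}\cdot(\sigma^2+\eta^2)$. On a unit interval, a function is at most its integral plus its total variation, so $\limsup\sigma^2\le\mathrm{poly}\cdot(L+\eta^2)$. The theorem follows from $\mathrm{Res}\le e^{2\beta}\sigma+\eta$. ∎

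## 5 Conclusion

The polynomial robustness of Q-Learning near network zero-sum games does not extend to weighted zero-sum games or to potential games. With bounded stakes and a fixed, sufficiently small common exploration rate, the critical distances are as follows.

| Reference class | Guarantee | Critical distance |
|---|---|---|
| Weighted NZSG | Convergence to a QRE | $\Theta((2T)^N)$ |
| Potential game | Eventually small residual | $N^{-\Theta(N)}$ |

Three questions remain open. Our gear train uses $O(N^2)$ actions, and we do not know the critical distance for potential games with a bounded number of actions. We have not determined how the exponent in Corollary 1 depends on $T$. Unequal exploration rates and the discrete-time algorithm also lie outside our analysis.

## References

[1] A. Hussain, F. Belardinelli, G. Piliouras. Beyond strict competition: approximate convergence of multi agent Q-learning dynamics. arXiv:2307.13928.

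[2] S. Leonardos, G. Piliouras, K. Spendlove. Exploration-exploitation in multi-agent competition: convergence with bounded rationality. arXiv:2106.12928.

[3] S. Leonardos, G. Piliouras. Exploration-exploitation in multi-agent learning: catastrophe theory meets game theory. arXiv:2012.03083.

[4] A. Hussain, F. Belardinelli, G. Piliouras. Asymptotic convergence and performance of multi-agent Q-learning dynamics. arXiv:2301.09619.

[5] A. Hussain, D. Leonte, F. Belardinelli, G. Piliouras. On the stability of learning in network games with many players. arXiv:2403.15848.

[6] D. Leonte, A. Hussain, R. Huser, F. Belardinelli, D. Paccagnan. Convergence and connectivity: dynamics of multi-agent Q-learning in random networks. arXiv:2503.10186.

[7] T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651.

[8] O. Candogan, A. Ozdaglar, P. Parrilo. Dynamics in near-potential games. arXiv:1107.4386.

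[9] I. Anagnostides, I. Panageas, G. Farina, T. Sandholm. On last-iterate convergence beyond zero-sum games. arXiv:2203.12056.

[10] Fully online decentralized learning in Markov α-potential games with high-probability Nash regret and last-iterate guarantees. arXiv:2612.40623.

[11] J. Bolte, T. Le, É. Moulines, E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517.

[12] I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248.

[13] J. Tyson, H. Othmer. The dynamics of feedback control circuits in biochemical pathways. *Progress in Theoretical Biology*, 1978.

[14] F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software*, 2013.

[15] K. Zhang. Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: a theory. *Journal of Neuroscience*, 1996.

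[16] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 1983.

[17] D. D'Acunto, K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bulletin of the London Mathematical Society*, 2006.

[18] R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. *ACM EC*, 2003.
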